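\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\wF}{\widehat{\mathcal{F}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\rank}{rank}

\title{A short proof of exact SDP relaxation for quadratic programs with
finitely or infinitely many non-intersecting constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Arima, Kim and Kojima gave a pairwise condition on a finite or infinite family
of quadratic inequalities under which the feasible cone of the semidefinite
programming (SDP) relaxation is rank-one generated. Their proof combines facial
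reduction, an earlier theorem for finite families, and a limiting argument. We
prove the same theorem, in full generality and from first principles, in less
than a page. A feasible matrix of rank at least two is the center of an ellipse
of matrices of smaller rank. The condition forces every closed half of this
ellipse to contain a feasible matrix, and induction on the rank finishes the
proof. We also give short derivations of their results on non-homogenized
constraints.
\end{abstract}

\section{Introduction}

Let $\Sy^n$ be the space of real symmetric $n\times n$ matrices with the trace
inner product, $\Sy^n_+$ its positive semidefinite cone, and
$\Gamma^n=\{xx^T:x\in\R^n\}$. A cone $\mathbb{C}\subseteq\Sy^n$ and matrices
$Q,H\in\Sy^n$ determine the conic optimization problem
\[
\eta(\mathbb{C},Q,H)=\inf\{\ip{Q}{X}: X\in\mathbb{C},\ \ip{H}{X}=1\}.
\]
Write $\co$ and $\overline{\co}$ for the convex hull and its closure. A closed
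convex cone $\J\subseteq\Sy^n_+$ is \emph{rank-one generated} (ROG) if
$\J=\co(\Gamma^n\cap\J)$. Following \cite{AKK}, we denote the family of these
cones by $\wF(\Gamma^n)$. They matter in optimization because
\[
\J\in\wF(\Gamma^n)\ \text{ and }\ \eta(\J,Q,H)>-\infty
\quad\Longrightarrow\quad
\eta(\J,Q,H)=\eta(\Gamma^n\cap\J,Q,H);
\]
see \cite[Theorem 3.1]{KKT}, \cite[Corollary 2.2]{AKK24} and \cite{AKW}.

\subsection{Quadratically constrained quadratic programs (QCQPs) and their SDP
relaxations}

For $B\in\Sy^n$, let $\J_+(B)$, $\J_0(B)$ and $\J_-(B)$ consist of the
$X\in\Sy^n_+$ for which $\ip{B}{X}$ is nonnegative, zero and nonpositive,
respectively. For $\BC\subseteq\Sy^n$, put
\[
\J_+(\BC)=\{X\in\Sy^n_+:\ip{B}{X}\ge0\ (B\in\BC)\}.
\]
Then $\eta(\Gamma^n\cap\J_+(\BC),Q,H)$ is the value of the QCQP
\[
\inf\{x^TQx: x^TBx\ge0\ (B\in\BC),\ x^THx=1\},
\]
and $\eta(\J_+(\BC),Q,H)$ is the value of its SDP relaxation. Either of the
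following conditions is known to make $\J_+(\BC)$ ROG.
\begin{description}
\item[(I)] $\BC$ is finite, and $\J_0(B)\subseteq\J_+(A)$ for all $A,B\in\BC$
\cite[Theorem 4.1]{AKK24}.
\item[(II)] $\BC$ is finite, and any two distinct $A,B\in\BC$ satisfy
$\alpha A+\beta B\in\Sy^n_+$ for some $(\alpha,\beta)\ne(0,0)$
\cite[Proposition 1]{AKW}.
\end{description}

A \emph{face} of $\Sy^n_+$ is a nonempty convex cone $\F\subseteq\Sy^n_+$ such
that $Y,Z\in\Sy^n_+$ and $Y+Z\in\F$ imply $Y,Z\in\F$. Arima, Kim and Kojima
\cite{AKK} unified (I) and (II) in a condition that refers to a face
$\F\supseteq\J_+(\BC)$ and places no restriction on the cardinality of $\BC$.
\begin{description}
\item[(B)] For all $A,B\in\BC$,
\[
\J_0(B)\cap\F\subseteq\J_+(A)\qquad\text{or}\qquad
\J_+(A)\cap\F\subseteq\J_+(B).
\]
\end{description}

\subsection{Non-intersecting constraints in the original variables}

When $H=H^1=\mathrm{diag}(0,\dots,0,1)$, one may take $x=(u,1)$ with
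$u\in\R^{n-1}$. Let $q(u,B)$ be the value of $x^TBx$ at this point. Let
$B_\ge$, $B_=$ and $B_\le$ be the subsets of $\R^{n-1}$ on which $q(\cdot,B)$
is nonnegative, zero and nonpositive, and put
\begin{gather*}
\BC_\ge=\bigcap_{B\in\BC}B_\ge,\qquad \HH^1=\{X\in\Sy^n:X_{nn}=1\},\\
L=\{x\in\R^n:xx^T\in\F\},\qquad L_1=\{u\in\R^{n-1}:(u,1)\in L\}.
\end{gather*}
Two further conditions were introduced in \cite{AKK}.
\begin{description}
\item[(C)] $\BC_\ge\cap L_1\ne\emptyset$, and all $A,B\in\BC$ satisfy
$\emptyset\ne B_\le\cap L_1\subseteq A_\ge$ or $A_\ge\cap L_1\subseteq B_\ge$.
\item[(D)] $\BC$ is finite, no $q(\cdot,B)$ with $B\in\BC$ is affine on $L_1$,
and $B_=\cap L_1\subseteq A_\ge$ for all $A,B\in\BC$.
\end{description}
The case $\F=\Sy^n_+$ of (D), called condition (III), comes from Joyce and Yang
\cite{JY}, whose work extends that on quadratic programs with hollows
\cite{YAB}.

\subsection{Summary of main results}

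Our purpose is to give a simple proof of the main theorem of \cite{AKK}.

\begin{theorem}[{\cite[Theorem 1.4]{AKK}}]\label{thm:B}
Let $\BC$ be any subset of $\Sy^n$. If (B) holds for some face
$\F\supseteq\J_+(\BC)$, then $\J_+(\BC)\in\wF(\Gamma^n)$.
\end{theorem}

The only earlier proof of this statement that we know is the one in \cite{AKK}.
It has three layers.
\begin{itemize}
\item The face $\F$ is mapped isomorphically onto some $\Sy^r_+$
\cite[Lemma 3.1]{AKK}.
\item A finite $\BC$ is pruned until (I) holds, and \cite[Theorem 4.1]{AKK24}
is applied. That theorem rests in turn on a characterization of ROG cones by
optimal values and on the rank-one decomposition lemma of \cite{SZ,YZ}.
\item An infinite $\BC$ is approximated by finite nets, and rank-one
decompositions are passed to the limit \cite[Lemmas 3.2--3.4]{AKK}.
\end{itemize}
Related arguments do not cover an arbitrary $\BC$. The exactness theorem of
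\cite{KKA} uses SDP duality and concerns finite families. The reduction to
active constraints in \cite[Lemma 4]{AKW} requires the inactive constraints to
form a compact set.

The proof in Section~\ref{sec:B} uses none of the three layers, and no form of
the S-lemma or of SDP duality. It treats finite and infinite families alike.
Apart from the spectral theorem, it needs only compactness of an interval, the
intermediate value theorem, and separation of a point from a compact convex set
in the plane.

Two of its ingredients are borrowed. Rotating a pair of vectors in their plane
is a classical device for quadratic forms \cite{Dines}, and it is the basic
step of the decomposition of Sturm and Zhang \cite{SZ}. The picture of
non-crossing chords is used in \cite[Figure 1]{AKK24} to motivate (I) when
$n=2$. Our contribution is to keep all rotations at once and to apply (B) to a
smallest cover of a half circle (Lemma~\ref{lem:half}).

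The other two theorems of \cite{AKK} then follow quickly.

\begin{theorem}[{\cite[Theorem 1.5]{AKK}}]\label{thm:C}
For every face $\F\supseteq\J_+(\BC)$, condition (C) implies condition (B).
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.6]{AKK}}]\label{thm:D}
If (D) holds for some face $\F\supseteq\J_+(\BC)$, then
\begin{equation}\label{eq:hull}
\J_+(\BC)\cap\HH^1=\overline{\co}\,(\Gamma^n\cap\J_+(\BC)\cap\HH^1).
\end{equation}
Hence $\eta(\J_+(\BC),Q,H^1)=\eta(\Gamma^n\cap\J_+(\BC),Q,H^1)$ for every
$Q\in\Sy^n$.
\end{theorem}

The treatment of (D) in \cite{AKK} cites the convex hull theorem of \cite{JY}
and the S-lemma with equality \cite{XWS}. We need neither.

\subsection{Outline of the paper}

Section~\ref{sec:example} shows the idea for $n=2$. Section~\ref{sec:B}
contains the entire proof of Theorem~\ref{thm:B} and depends only on the
definitions above. Theorems~\ref{thm:C} and~\ref{thm:D} are deduced in
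Section~\ref{sec:CD}. Section~\ref{sec:relations} recovers the fact that (B) is
the weakest of the six conditions, and Section~\ref{sec:conclusion} concludes.

\section{An example illustrating the proof of Theorem~\ref{thm:B}}
\label{sec:example}

The matrices of trace $2$ in $\Sy^2_+$ form a disk centered at the identity
$I$. For $t,\mu\in\R$ and $0<\rho\le\pi/2$, let
\[
X(t)=\begin{pmatrix}1+\cos t&\sin t\\ \sin t&1-\cos t\end{pmatrix},\qquad
B(\mu,\rho)=\frac12\begin{pmatrix}\cos\rho-\cos\mu&-\sin\mu\\
-\sin\mu&\cos\rho+\cos\mu\end{pmatrix}.
\]
The rank-one matrices $X(t)$ trace the boundary of the disk, and
\[
\ip{B(\mu,\rho)}{X(t)}=\cos\rho-\cos(t-\mu).
\]
Thus the constraint $B(\mu,\rho)$ cuts the disk along a chord, removes the open
arc $|t-\mu|<\rho$, and keeps the center.

Take $\BC=\{B(\mu,\rho):\mu=\pi/3,\ \pi,\ 5\pi/3\}$ and $\F=\Sy^2_+$. For
$\rho=\pi/3$, the chords bound an inscribed triangle and (B) holds. Exactly
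three boundary points are feasible, and
\[
I=\tfrac13\bigl(X(0)+X(2\pi/3)+X(4\pi/3)\bigr).
\]
No two of them are antipodal, so $I$ is not a sum of two feasible rank-one
matrices. Nevertheless, every closed half circle contains one of them. This is
the property that we prove in general. For $\pi/3<\rho\le\pi/2$, the chords
cross and the arcs cover the circle. Then $I$ is feasible but no rank-one
matrix is, and the cone is not ROG.

\section{On Theorem~\ref{thm:B}}\label{sec:B}

In this section $\J=\J_+(\BC)$, and (B) holds for a face $\F\supseteq\J$.

\subsection{An ellipse of matrices of smaller rank}

Let $X\in\J$ have rank $r\ge2$. By the spectral theorem, $X=aa^T+bb^T+Z$ with
$a,b\in\R^n$ and $Z\in\Sy^n_+$ of rank $r-2$. For $t\in\R$, put
$c(t)=\cos(t/2)\,a+\sin(t/2)\,b$ and
\begin{equation}\label{eq:ellipse}
X(t)=Z+2c(t)c(t)^T=X+\cos t\,(aa^T-bb^T)+\sin t\,(ab^T+ba^T).
\end{equation}
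The first expression shows that $X(t)\in\Sy^n_+$ and $\rank X(t)<r$. The second
shows that
\begin{equation}\label{eq:antipodal}
X(t)+X(t+\pi)=2X.
\end{equation}
Since $X$ lies in the face $\F$, so does every $X(t)$.

\begin{lemma}\label{lem:half}
Every interval $[s,s+\pi]$ contains a point $t$ with $X(t)\in\J$.
\end{lemma}

\begin{proof}
Otherwise the open sets $U_B=\{t\in\R:\ip{B}{X(t)}<0\}$ $(B\in\BC)$ cover
$[s,s+\pi]$. Take a finite subcover with as few members as possible, and let
$U_B$ be a member containing $s$. Since $\ip{B}{X(s)}<0\le\ip{B}{X}$, identity
\eqref{eq:antipodal} gives $\ip{B}{X(s+\pi)}>0$. Hence $\ip{B}{X(t)}=0$ for
some $t\in[s,s+\pi]$. This $t$ lies in another member $U_A$ of the subcover, so
$X(t)$ belongs to $\J_0(B)\cap\F$ but not to $\J_+(A)$. By (B), we must have
$\J_+(A)\cap\F\subseteq\J_+(B)$, and therefore $U_B\subseteq U_A$. So $U_B$ can
be dropped from the subcover, a contradiction.
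\end{proof}

\subsection{Proof of Theorem~\ref{thm:B}}

Since $\J$ is a closed convex cone, it suffices to show that each $X\in\J$ lies
in $\co(\Gamma^n\cap\J)$. We use induction on $r=\rank X$. If $r\le1$, then
$X\in\Gamma^n\cap\J$. If $r\ge2$, consider the compact set
\[
G=\{(\cos t,\sin t):t\in[0,2\pi],\ X(t)\in\J\}\subseteq\R^2 .
\]
By Lemma~\ref{lem:half}, $G$ meets every closed half of the unit circle, so it
does not lie strictly on one side of any line through the origin. Hence
$(0,0)\in\co G$. By \eqref{eq:ellipse}, $X$ is then a convex combination of
matrices $X(t)\in\J$. These have rank less than $r$, so they lie in
$\co(\Gamma^n\cap\J)$, and so does $X$. \qed

\section{On Theorems~\ref{thm:C} and~\ref{thm:D}}\label{sec:CD}

Fix a face $\F\supseteq\J=\J_+(\BC)$. The set $L$ is a linear subspace, because
\[
(x+y)(x+y)^T+(x-y)(x-y)^T=2xx^T+2yy^T.
\]
Write $B[x]=x^TBx$ and $E=\{x\in L:x_n=1\}=L_1\times\{1\}$. For any
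$B\in\Sy^n$, the families $\{B\}$, $\{B,-B\}$ and $\{-B\}$ satisfy (B) with the
face $\Sy^n_+$. Theorem~\ref{thm:B} and the definition of a face therefore give
the following.
\begin{description}
\item[$(*)$] Each matrix in $\J_+(B)\cap\F$, $\J_0(B)\cap\F$ or
$\J_-(B)\cap\F$ is a finite sum of matrices $xx^T$ with $x\in L$ and
$B[x]\ge0$, $B[x]=0$ or $B[x]\le0$, respectively.
\end{description}

\subsection{Proof of Theorem~\ref{thm:C}}

As in \cite{AKK}, the point is that for any $A,B\in\Sy^n$,
\begin{equation}\label{eq:homog}
\emptyset\ne B_\le\cap L_1\subseteq A_\ge
\quad\Longrightarrow\quad \J_-(B)\cap\F\subseteq\J_+(A).
\end{equation}
We check this by the standard homogenization argument (cf.\
\cite[Lemma 2]{SZ}). Choose $y\in E$ with $B[y]\le0$, and let $x\in L$ satisfy
$B[x]\le0$. Replacing $x$ by $-x$ if necessary, assume $x^TBy\le0$. For small
$\epsilon>0$, the vector $z=x+\epsilon y$ has $B[z]\le0$ and $z_n\ne0$. The
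hypothesis, applied to $z/z_n\in E$, gives $A[z]\ge0$. Letting $\epsilon\to0$
yields $A[x]\ge0$, and \eqref{eq:homog} follows from $(*)$.

By \eqref{eq:homog}, the first alternative of (C) implies the first alternative
of (B). For the second alternative, note that
$A_\ge\cap L_1\supseteq\BC_\ge\cap L_1\ne\emptyset$ and apply \eqref{eq:homog}
with $(B,-A)$ in place of $(A,B)$. \qed

\subsection{Proof of Theorem~\ref{thm:D}}

The next lemma plays the role of the description of asymptotic cones in
\cite{JY}.

\begin{lemma}\label{lem:null}
Suppose that $q(\cdot,B)$ has a zero in $L_1$ and is not affine on $L_1$. Then
every $x\in L$ with $B[x]=0$ is a limit of vectors $z\in L$ with $B[z]=0$ and
$z_n\ne0$.
\end{lemma}

\begin{proof}
We may assume $x_n=0$. The hypotheses provide $y\in E$ with $B[y]=0$, and
$v\in L$ with $v_n=0$ and $B[v]\ne0$. If $x^TBy=0$, take $z=x+\epsilon y$ with
$\epsilon\downarrow0$. Otherwise, for small $\epsilon>0$, put
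\[
w=x+\epsilon v,\qquad z=w-\frac{B[w]}{2\,w^TBy}\,y .
\]
Then $B[z]=0$, and $z\to x$ as $\epsilon\downarrow0$. Since $B[w]$ is a nonzero
polynomial in $\epsilon$, we have $z_n\ne0$ for all small $\epsilon>0$.
\end{proof}

If $\J\cap\HH^1=\emptyset$, both sides of \eqref{eq:hull} are empty, so assume
$\J\cap\HH^1\ne\emptyset$. Let $\BC'$ be the set of $B\in\BC$ with
$B_=\cap L_1\ne\emptyset$, and let $S=\{z\in\R^n:zz^T\in\J,\ z_n\ne0\}$.

We first verify (B). If $B\in\BC'$, then by Lemma~\ref{lem:null} and (D), every
$x\in L$ with $B[x]=0$ lies in the closure $\overline{S}$. Hence
$\J_0(B)\cap\F\subseteq\J$ by $(*)$. Now let $B\in\BC\setminus\BC'$. Applying
$(*)$ to a matrix in $\J\cap\HH^1\subseteq\J_+(B)\cap\F$ and scaling one
summand, we find $y\in E$ with $B[y]\ge0$. As $B[\cdot]$ has no zero on the
convex set $E$, it is positive on $E$. The multiples of points of $E$ are dense
in $L$, so $B[\cdot]\ge0$ on $L$, that is, $\F\subseteq\J_+(B)$. Thus (B) holds.

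Next, every $x$ with $xx^T\in\J$ lies in $\overline{S}$. We have just seen this
when $B[x]=0$ for some $B\in\BC'$. Otherwise $B[x]>0$ for each of the finitely
many $B\in\BC'$, and then $x+\epsilon y\in S$ for a fixed $y\in E$ and all
small $\epsilon>0$.

By Theorem~\ref{thm:B}, each $X\in\J\cap\HH^1$ is therefore a limit of matrices
$X^k$ that are finite sums of terms $zz^T$ with $z\in S$. The matrices
$X^k/X^k_{nn}$ also converge to $X$, and they are convex combinations of the
matrices $zz^T/z_n^2\in\Gamma^n\cap\J\cap\HH^1$. This proves $\subseteq$ in
\eqref{eq:hull}. The reverse inclusion holds because $\J\cap\HH^1$ is closed
and convex. The optimal values agree because $\ip{Q}{\cdot}$ is linear. \qed

\section{Relationships among the conditions}\label{sec:relations}

Let $\F_{\min}$ be the smallest face containing $\J=\J_+(\BC)$. It is shown in
\cite[Section 5]{AKK} that each of the other conditions implies (B) for
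$\F_{\min}$. Condition (B) passes from a face to any smaller face containing
$\J$. So the implication is clear for (I), and Section~\ref{sec:CD} gives it for
(C), and for (D) and (III) when $\J\cap\HH^1\ne\emptyset$.

The two remaining cases use one observation. If $\ip{C}{\cdot}$ is nonnegative
on a face $\F\supseteq\J$ and nonpositive on $\J$, then it vanishes on
$\F_{\min}$, because $\J_0(C)\cap\F$ is a face containing $\J$.

\subsection{Condition (II) $\Rightarrow$ condition (B)}

We condense the case analysis of \cite[Section 5.1]{AKK}. For $A=B$ there is
nothing to prove. Otherwise let $C=\alpha A+\beta B\in\Sy^n_+$ with
$(\alpha,\beta)\ne(0,0)$. If $\alpha,\beta\le0$, then $\ip{C}{\cdot}$ vanishes
on $\F_{\min}$, and we replace $(\alpha,\beta)$ by $(-\alpha,-\beta)$. So we may
assume that $\ip{C}{\cdot}\ge0$ on $\F_{\min}$, and that $\alpha>0$ or
$\alpha\le0<\beta$. These two cases give the first and the second alternative
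of (B), respectively. \qed

\subsection{Condition (D) $\Rightarrow$ condition (B) when
$\J\cap\HH^1=\emptyset$}

Let $B\in\BC$. The set $E$ is nonempty because $q(\cdot,B)$ is not affine on
$L_1$. By (D), a zero of $B[\cdot]$ on $E$ would give a matrix in
$\J\cap\HH^1$. So $B[\cdot]$ has constant sign on $E$, and $\ip{B}{\cdot}$ is
nonnegative on $\F$ or nonpositive on $\F$. In the latter case it vanishes on
$\F_{\min}$, by the observation with $C=-B$. In both cases
$\F_{\min}\subseteq\J_+(B)$, which gives the second alternative of (B). \qed

\section{Concluding remarks}\label{sec:conclusion}

Theorem~\ref{thm:B} comes down to a statement about arcs on a circle. The proof
shows why the three features that distinguish (B) from (I) need no separate
treatment. The face $\F$ contains the ellipse \eqref{eq:ellipse} automatically.
An infinite family is cut down to a finite one by compactness of an interval.
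Redundant constraints are excluded by minimality of the subcover.

\end{document}
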